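\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fb}{\overline{f}_{\mathrm{DNN}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\crit}{crit}

\title{Scalable Subagging of Deep Neural Networks\\ at the Minimax Rate without Bias Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalable subagging trains a deep neural network (DNN) on each of several disjoint blocks of data and averages the results. Wu and Politis bounded the error of this average for H\"older regression functions, assuming a rate for the bias of each network. We show that this assumption can fail for least squares, and we give a training rule that does not need it. The resulting subagged ReLU network attains the minimax rate, with no logarithmic factor, while the number of blocks grows as a power of the sample size. This holds for every design, on all H\"older classes, and on all hierarchical composition classes whose outer functions have smoothness above one. Neither the smoothness nor the structure has to be known. We also prove two lower bounds for arbitrary averaging schemes. For multi-index models with $t$ indices and smoothness $\xi\ge t/4$, our block size exponent $(4\xi+t)/(4\xi+2t)$ is the smallest possible. If an outer function is only Lipschitz, any diverging number of blocks can destroy the minimax rate.
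\end{abstract}

\section{Introduction}

Deep Neural Networks (DNN) are now a standard tool for estimating a regression function $f(x)=\E(Y\mid X=x)$ on $[-1,1]^d$ from $n$ independent observations. The theory for a single network fitted by least squares is well developed. For $f$ of H\"older smoothness $\xi$, Farrell, Liang and Misra (2021) bounded the squared error by $n^{-\xi/(\xi+d)}\log^8n$. Schmidt-Hieber (2020) and Kohler and Langer (2021) reached the minimax rate $n^{-2\xi/(2\xi+d)}$ of Stone (1982) up to logarithms, and Nagler (2026) has removed the logarithms. A main statistical reason for using a DNN is that its rate does not depend on $d$ when $f$ is a composition of functions of few variables. Such rates are known up to logarithms; see the papers of Schmidt-Hieber and of Kohler and Langer, and Nagler and Langer (2026).

For large samples, Wu and Politis (2024) proposed to train separate networks on $q$ blocks of size $b=n^\beta$ and to take their average $\fb$. Their main result, Theorem 4.2 there, is that up to logarithms
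\begin{equation}\label{WP}
\|\fb-f\|^2=O\big(n^{-\Lambda/(\Lambda+d/(\xi+d))}\big).
\end{equation}
It rests on their assumptions A4 and A5: a network trained on $b$ points has bias $O(b^{-\Lambda/2})$, uniformly in $x$, for some $\Lambda>\xi/(\xi+d)$. The choice of $\beta$ depends on the unknown $\Lambda$. Later work on ensembles of subsampled networks also imposes a condition on the bias (Meng and Li, 2025; Ghosal, Meng and Li, 2026).

The bias is the central difficulty, because averaging leaves it unchanged. For a fixed kernel it can be controlled by undersmoothing, and the average is then minimax optimal (Zhang, Duchi and Wainwright, 2015). A DNN, however, has to \emph{learn} its features. Each block must therefore find, from $b$ observations, features that are accurate enough for $n\gg b$ observations.

This paper shows that this is possible. Our results are as follows.
\begin{itemize}
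\item[(a)] The bias assumptions cannot just be dropped from \eqref{WP} (Example \ref{ex}), so we change how each network is trained. For the new rule we prove an oracle inequality that assumes only bounded responses (Theorem \ref{oracle}).
\item[(b)] Under the remaining assumptions of Wu and Politis, \eqref{WP} is replaced by the minimax rate $n^{-2\xi/(2\xi+d)}$. The same estimator attains the exact dimension-free minimax rate on hierarchical composition classes, for all $\beta$ above an explicit $\beta^*<1$ (Theorem \ref{main}).
\item[(c)] For multi-index models of smoothness at least a quarter of the number of indices, no averaging scheme has a smaller $\beta^*$. The smoothness condition in (b) cannot be removed (Theorem \ref{lower}).
\end{itemize}
To our knowledge, (b) is the first minimax result for an average of polynomially many separately trained networks on composition classes.

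Section 2 describes the networks, and Section 3 recalls scalable subsampling. Section 4 contains the estimator and the theorems. Section 5 concludes, and the proofs are in Appendix A.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(X)$, $|\cdot|_p$ for vector norms, and $\|\cdot\|_\op$, $\|\cdot\|_F$ for operator and Frobenius norms. The H\"older ball $\mathcal C^\xi_t(R)$ consists of the functions on $[-1,1]^t$ whose derivatives up to order $\lceil\xi\rceil-1$ are bounded by $R$, those of the top order being H\"older with exponent $\xi-\lceil\xi\rceil+1$ and constant $R$. Constants $c,C>0$ may change from line to line.

\section{Fully connected network with an expansion layer}

Our networks have three parts: a trained trunk, a fixed expansion, and a trained linear output.

The \emph{trunk} is a fully connected ReLU network with $L$ hidden layers of width $H$. Its $W$ parameters have finite precision: they lie in $\{j2^{-p}:j\in\mathbb Z,\ |j|\le4^p\}$. Its outputs are clipped to $[-1,1]$ and grouped into $V$ \emph{channels} $(a_v,z_v)\in[-1,1]\times[-1,1]^{t_v}$.

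The \emph{expansion} uses the local monomials of Yarotsky (2017) at several scales. With $\Delta(z)=\prod_i(1-|z_i|)_+$, consider the functions
\begin{equation}\label{features}
a_v\,\Delta(2^jz_v-l)\,(2^jz_v-l)^{\gamma},\qquad v\le V,\quad 0\le j\le J_v,\quad l\in\{-2^j,\dots,2^j\}^{t_v},\quad|\gamma|_1\le r,
\end{equation}
where $\gamma$ is a multi-index. Let $m$ be their number. Their absolute values sum to at most $\sum_v(J_v+1)\binom{r+t_v}{r}$. Divide them by this bound and call the resulting vector $\Psi^0$. We fix a ReLU network $\Psi$ with $|\Psi|_1\le1$ and $|\Psi-\Psi^0|_1\le1/n$. Any uniform $1/(2n)$-approximation of $(1-1/(2n))\Psi^0$ will do. For fixed $V,r,t_v$ and $m\le n$, Yarotsky's multiplication network gives one with $O(m\log n)$ nonzero weights.

The trunk followed by $\Psi$ is a \emph{feature map} $\phi:[-1,1]^d\to\R^m$. For $\theta\in\R^m$, the function $\theta^T\phi$ is a ReLU network. Let $\mathcal H$ be the finite family of all feature maps with $L,H,p,r,V,t_v,J_v\in\{1,\dots,n\}$ and $m\le n$. Write $m_\phi$ for the dimension of $\phi$, and define its description length as $w_\phi=3pW+(2V+8)\log n$. There are at most $n^{2V+4}$ architectures with $V$ channels, and each has at most $e^{3pW}$ trunks. Hence
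\begin{equation}\label{family}
\sup_x|\phi(x)|_1\le1,\qquad 1\le m_\phi\le n,\qquad\sum_{\phi\in\mathcal H}e^{-w_\phi}\le n^{-3}.
\end{equation}

\section{Scalable subsampling}

We use the scalable subsampling of Politis (2021) with adjacent blocks. For $4\le b\le n$, let $q=\lfloor n/b\rfloor$, and let $B_j$ consist of observations $(j-1)b+1,\dots,jb$. If $\widehat f_j$ is a network trained on $B_j$ alone, the subagging estimator is
\begin{equation}\label{subag}
\fb=\frac1q\sum_{j=1}^q\widehat f_j .
\end{equation}
Minimizing the squared loss on each block does not by itself make this average useful.

\begin{Example}[Least squares networks whose errors do not average out]\label{ex}
Let $X$ be uniform and $Y=f=0$. Consider fully connected networks of width $H\ge60$ and depth at least $30$, bounded by $2M$. They include every piecewise linear function of $x_1$ with values in $[0,M]$ and at most $N=\lfloor H/20\rfloor^2$ breakpoints (Ou and B\"olcskei, 2024, Lemma 2.8).

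Let $U$ be a slab $\{x_1\le\text{const}\}$ of probability $\pi=\min\{1,N/(12b)\}$. With probability at least $1/2$, a block has at most $N/6$ points in $U$. In that case their first coordinates cut $U$ into thinner slabs. Let $\widehat f_j$ be a tent of height $M$ on each of them, and zero outside $U$. Otherwise let $\widehat f_j=0$.

Each $\widehat f_j$ has zero training error, so it is an exact least squares fit. But $\E\langle\widehat f_j,1_U\rangle\ge M\pi/4$. So the bias is at least $M/4$ at some point, and by Cauchy--Schwarz $\E\|\fb-f\|^2\ge M^2\pi/16$ for every $q$. For the width $H\asymp b^{d/(2(\xi+d))}\log b$ behind \eqref{WP}, this is of order $b^{-\xi/(\xi+d)}\log^2b$. Up to logarithms, that is the error bound for a single block.
\end{Example}

\section{Estimation with DNN}

We first define the function classes, following Kohler and Langer (2021). Let $\mathcal T$ be a finite rooted tree in which each node $v$ has a dimension $t_v\ge1$ and a smoothness $\xi_v>0$. A node that is not a leaf is called \emph{outer}, and it has $t_v$ children. Fix $R\ge2$. Each node computes
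\[
u_v(x)=g_v(z_v(x)),\qquad g_v\in\mathcal C^{\xi_v}_{t_v}(R),
\]
with $|g_v|\le1$ unless $v$ is the root. At a leaf, $z_v(x)=A_vx$ for an unknown $t_v\times d$ matrix whose rows have $\ell_1$ norm at most one. At an outer node, $z_v$ lists the outputs $u_{v'}$ of the children. The class $\mathcal F(\mathcal T,R)$ consists of the functions computed at the root. A single node gives a multi-index model, which for $t=d$ contains $\mathcal C^\xi_d(R)$. Our assumptions are:
\begin{itemize}
\item C1: The data are i.i.d.\ copies of $(Y,X)\in[-M,M]\times[-1,1]^d$, with $M$ known.
\item C2: $f\in\mathcal F(\mathcal T,R)$, and $\xi_v>1$ at every outer node.
\end{itemize}
They are implied by assumptions A1 and A2 of Wu and Politis. The law of $X$ is arbitrary, and the errors may be skewed and heteroscedastic.

\subsection{Scalable subagging DNN estimator}

Let $K$ be a sufficiently large universal constant, fixed in Lemma \ref{design}, and let $\lambda=K\log n$. Let $\mathcal D_\phi$ be the set of diagonal $m_\phi\times m_\phi$ matrices with nonnegative integer entries and trace at most $Kw_\phi$.

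\begin{Algorithm}[Training on block $B_j$]\label{alg}\leavevmode
\begin{description}
\item[Step 1.] Split the block into disjoint parts $I_1,\dots,I_4$ of size $k=\lfloor b/4\rfloor$. For $\phi\in\mathcal H$ and $D\in\mathcal D_\phi$, define the ridge fits
\[
\widehat\theta_i(\phi,D)=\arg\min_\theta\sum_{l\in I_i}\big(Y_l-\theta^T\phi(X_l)\big)^2+\theta^T(\lambda I+D)\theta .
\]
\item[Step 2.] With $\widehat\theta_i=\widehat\theta_i(\phi,D)$, define the \emph{product loss}
\[
\Gamma(\phi,D)=\sum_{l\in I_3}\big(Y_l-\widehat\theta_1^T\phi(X_l)\big)\big(Y_l-\widehat\theta_2^T\phi(X_l)\big)+\widehat\theta_1^T(\lambda I+D)\widehat\theta_2 .
\]
\item[Step 3.] Train the trunk and choose the architecture: let $\widehat\phi\in\mathcal H$ minimize
\[
\crit(\phi)=\max_{D\in\mathcal D_\phi}\Gamma(\phi,D)+M^2\Big(\frac{m_\phi}q+5\sqrt{m_\phi w_\phi}+2Kw_\phi\Big).
\]
\item[Step 4.] Return $\widehat f_j=\widehat\theta_4(\widehat\phi,0)^T\widehat\phi$.
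\end{description}
\end{Algorithm}

The blocks never communicate. Since $\widehat\theta_1$ and $\widehat\theta_2$ are independent, the mean of the product loss contains their squared bias but not their variance. So the trunk is trained to reduce the part of the error that survives averaging. The maximum over $D$ guards against feature maps that look good only because the covariates of the block are atypical for them.

\begin{Theorem}\label{oracle}
Assume C1, and let $\mathcal H$ be any finite nonempty family satisfying \eqref{family}. Put
\[
\mathcal E_n=\min_{\phi\in\mathcal H}\min_{\theta}\Big\{\|f-\theta^T\phi\|^2+\frac{M^2m_\phi}n+\frac{\log n}b\Big(M^2\sqrt{m_\phi w_\phi}+w_\phi\big(M^2+|\theta|_\infty^2\big)+|\theta|_2^2\Big)\Big\}.
\]
For a universal constant $C$, the estimator \eqref{subag} built from Algorithm \ref{alg} satisfies $\|\fb-f\|^2\le C\mathcal E_n$, both in expectation and with probability at least $1-24n^{-2}$.
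\end{Theorem}

Thus the $m$ output weights cost $m/n$, as if they had been fitted to the whole sample. Learning the features within a block costs about $\sqrt{mw}/b$, which is much less than $m/b$ when $w\ll m$.

\begin{Remark}
The product loss is related to the extrapolation of the risk of an infinite ensemble from ensembles of sizes one and two (Du, Patil, Roeder and Kuchibhotla, 2024). Weighting by description length is standard (Barron, Birg\'e and Massart, 1999). The order $\sqrt m/b$ is that of nonparametric testing. Szab\'o and van Zanten (2020) used local tests to adapt to the smoothness in distributed estimation with a fixed basis.
\end{Remark}

\subsection{Rate of convergence}

To apply Theorem \ref{oracle} we need $w\ll m$, although the inner functions of a composition may be its most complex part. We therefore let the trunk compute only a coarse version of each node, together with the derivative of $f$ with respect to that node, as in backpropagation. To first order, the fine details of \emph{all} nodes then enter linearly, and the output weights can fit them.

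Let $\kappa=\max_vt_v/\xi_v$. For a single node put $\omega=0$. Otherwise put
\[
\kappa_0=\max_{v\ne\text{root}}\frac{t_v}{\xi_v},\quad\kappa_1=\max_{v\text{ outer}}\frac{t_v}{\xi_v-1},\quad s=\min_{v\text{ outer}}(\xi_v\wedge2),\quad\alpha=\max\Big\{\frac1s,\frac{\kappa_1}{\kappa_0+\kappa_1}\Big\},
\]
and $\omega=\alpha\kappa_0$. Under C2 we have $\alpha<1$, so $\omega<\kappa$ in both cases. Finally, let
\[
\nu=\max\Big\{\kappa,\ 2+\frac{\kappa+\omega}2\Big\},\qquad\beta^*=\frac{\nu}{2+\kappa}<1 .
\]

\begin{Theorem}\label{main}
Assume C1 and C2, and run Algorithm \ref{alg} with the family $\mathcal H$ of Section 2. There are $C$ and $n_0$, depending only on $(\mathcal T,R,M,d)$, such that for $n\ge n_0$ and $\log^4n\le b\le n$,
\[
\|\fb-f\|^2\le C\Big\{n^{-2/(2+\kappa)}+\Big(\frac{\log^4n}b\Big)^{2/\nu}\Big\},
\]
both in expectation and with probability at least $1-24n^{-2}$. In particular, the bound is $2Cn^{-2/(2+\kappa)}$ whenever $b\ge n^{\beta^*}\log^4n$.
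\end{Theorem}

If all $t_v\le d$, then $n^{-2/(2+\kappa)}=\max_vn^{-2\xi_v/(2\xi_v+t_v)}$ is the minimax rate. Indeed, taking all but one of the $g_v$ to be coordinate projections embeds a H\"older ball in the class, and the lower bound of Stone (1982) applies. The estimator does not use $\mathcal T$ or $R$. With $q=n^{o(1)}$ blocks, it is rate optimal on all these classes at once.

\begin{Remark}[Comparison with \eqref{WP}]
On $\mathcal C^\xi_d(R)$ we obtain $n^{-2\xi/(2\xi+d)}$ for every
\[
\beta>\beta^*=\max\Big\{\frac{4\xi+d}{4\xi+2d},\frac d{2\xi+d}\Big\}.
\]
The exponent in \eqref{WP} reaches $2\xi/(2\xi+d)$ only at $\Lambda=2\xi/(\xi+d)$, which is twice the threshold in A5. No larger exponent can hold uniformly over the ball. Additional structure gives faster rates. A single-index model with $\xi=2$ is estimated at rate $n^{-4/5}$ in any dimension when $\beta>9/10$. A composition of bivariate functions of smoothness $2$, of any depth, is estimated at rate $n^{-2/3}$ when $\beta>17/18$.
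\end{Remark}

\subsection{Lower bounds on the block size}

Call an estimator \emph{additive} if it equals $\sum_{j=1}^qT_j(B_j)$ for some measurable maps $T_j$ into $L_2(X)$. This covers subagging of any learning method, with any nonrandom weights. Let $X$ be uniform and $Y\in\{-1,1\}$. Let $\mathcal R_{n,b}$ be the infimum, over additive estimators $T$, of the supremum of $\E\|T-f\|^2$ over $f\in\mathcal F(\mathcal T,R)$ with $|f|\le1$. The $T_j$ may depend on $n$, $b$, the class and the design.

\begin{Theorem}\label{lower}
The following hold with $c>0$ and $q_0$ independent of $n$ and $b$.
\begin{itemize}
\item[(i)] If $\mathcal T$ is a single node of dimension $t<d$ and smoothness $\xi>0$, then
\[
\mathcal R_{n,b}\ge c\min\big\{b^{-4\xi/(4\xi+t)},\ n^{-2\xi/(2\xi+d)}\big\}.
\]
\item[(ii)] If $\mathcal T$ has a root of dimension $1$ and smoothness $1$, and one leaf of dimension $d$ and smoothness $1<\xi\le d$, then for $q\ge q_0$,
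\[
\mathcal R_{n,b}\ge c\,n^{-2\xi/(2\xi+d)}\min\big\{q,\ n^{d/(d+2)}\big\}^{2(\xi-1)/(2\xi+d)} .
\]
\end{itemize}
\end{Theorem}

In case (i) with $\xi\ge t/4$, we have $\beta^*=(4\xi+t)/(4\xi+2t)$. For $\beta<\beta^*$, every additive estimator misses the minimax rate by a power of $n$. So the threshold in Theorem \ref{main} is sharp. Its second term, with $2/\nu=4\xi/(4\xi+t)$, is also sharp up to logarithms as long as it is below the $d$-dimensional rate.

In case (ii), the class has uniform entropy $O(\delta^{-d/\xi})$, so least squares over a net attains $n^{-2\xi/(2\xi+d)}$ on the whole sample. No additive estimator does so if $q\to\infty$, however slowly. Hence the strict inequality in C2 cannot be relaxed.

\section{Conclusions}

When each network is trained to reduce its bias, scalable subagging retains the minimax rates of deep learning with polynomially many blocks, and no assumption on the bias is needed. The results are statistical. Like least squares over a network class, Step 3 is a global nonconvex optimization, and we make no claim about its running time. We have shown that $\beta^*$ is optimal only for multi-index models with $t<d$ and $\xi\ge t/4$. The best threshold for a general tree remains open, as do pointwise confidence intervals for this estimator.

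\appendix
\section*{Appendix A: Proofs}
\setcounter{section}{1}

We use the following known results. Throughout, $y>0$.
\begin{itemize}
\item[(T1)] (Tropp, 2012, Theorem 1.4.) Let $Z_l$ be independent centered symmetric $N\times N$ matrices with $\|Z_l\|_\op\le a$ and $\|\sum\E Z_l^2\|_\op\le v$. Then $\mathbb P(\|\sum Z_l\|_\op\ge y)\le2N\exp\{-y^2/(2v+2ay/3)\}$.
\item[(T2)] (Bousquet, 2002.) Let $Z=\sup_F|\sum_{l\le k}(F(X_l)-\E F)|$ for i.i.d.\ $X_l$, over a separable class with $0\le F\le a$ and $k\operatorname{Var}F\le v$. Then $Z\le2\E Z+\sqrt{2vy}+4ay/3$ with probability at least $1-e^{-y}$.
\item[(T3)] Let $\epsilon,\epsilon'$ be independent vectors of independent centered variables, each confined to an interval of length $2$. For a fixed vector $a$ and linear map $G$, the bounds
\[
|a^T\epsilon|\le|a|_2\sqrt{2y},\quad|\epsilon^TG\epsilon'|\le\|G\|_F\sqrt{2y}+\|G\|_\op y,\quad|G\epsilon|_2^2\le2\|G\|_F^2+3\|G\|_\op^2y
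\]
fail with probability at most $2e^{-y}$, $2e^{-y}$ and $e^{-y}$, respectively. The first is Hoeffding's inequality, and the third follows from Hsu, Kakade and Zhang (2012). For the second, two applications of Hoeffding's lemma bound $\E e^{u\epsilon^TG\epsilon'}$ by its Gaussian analogue. That is at most $\exp\{u^2\|G\|_F^2/(2-2|u|\|G\|_\op)\}$ for $|u|\|G\|_\op<1$, and Chernoff's bound applies.
\item[(T4)] (Nagler, 2026, Theorem 3.1, with depth parameter one, after rescaling.) For $N\ge2$, each $g\in\mathcal C^\xi_t(R)$ is within $CN^{-2\xi/t}$, uniformly, of a fully connected ReLU network of depth at most $C$, width at most $CN$ and parameters bounded by $C$. Here $C=C(\xi,t,R)$.
\end{itemize}

\subsection{Proof of Theorem \ref{oracle}}

The first lemma says that a sample Gram matrix can be repaired, outside an event of probability $e^{-w}$, by a diagonal matrix of trace $O(w)$. The duality step is a factorization argument of Grothendieck--Pietsch type; compare Le, Levina and Vershynin (2017).

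\begin{Lemma}\label{design}
There is a universal $K\ge39$ with the following property. Let $\psi_1,\dots,\psi_k$ be i.i.d.\ vectors of dimension at most $n+1$ with $|\psi_l|_1\le2$. Put $S=\sum_l\psi_l\psi_l^T$, $\Sigma=\E S$ and $\lambda=K\log n$, and consider the condition
\begin{equation}\label{comp}
\pm(S-\Sigma)\preceq\tfrac1{10}(\Sigma+\lambda I+D^+).
\end{equation}
\begin{itemize}
\item[(i)] With probability at least $1-n^{-3}$, it holds with $D^+=0$.
\item[(ii)] For $w>0$, with probability at least $1-e^{-w}$, it holds for some diagonal $D^+$ with nonnegative integer entries and trace at most $Kw/3$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $G=\Sigma+(\lambda-1)I$ and $T=\|G^{-1/2}(S-\Sigma)G^{-1/2}\|_\op$. Apply (T1) with $a=v=4/(\lambda-1)$. For large $K$, this gives $\mathbb P(T>1/10)\le n^{-3}$, which proves (i). Integrating the tail also gives $\E T\le1/40$.

For (ii), let $\tau=Kw/6$. Let $Z$ be the supremum of $|\tr\rho(S-\Sigma)|$ over matrices $\rho\succeq0$ with $\tr\rho G\le\tau$ and $\max_j\rho_{jj}\le1$. Then $Z\le\tau T$. All entries of such a $\rho$ lie in $[-1,1]$, so $F=\psi_1^T\rho\psi_1\in[0,4]$ and $k\E F^2\le4\tr\rho\Sigma\le4\tau$. By (T2), with probability at least $1-e^{-w}$,
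\[
Z\le\tau/20+\sqrt{8\tau w}+16w/3\le\tau/10,
\]
if $K$ is large. On this event, homogeneity gives
\[
10|\tr\rho(S-\Sigma)|\le\tr\rho G+\tau\max_j\rho_{jj}\qquad\text{for all }\rho\succeq0 .
\]
So for each sign, with $\mu$ ranging over probability vectors,
\[
\max_{\rho\succeq0,\ \tr\rho=1}\ \min_\mu\ \tr\rho\{\pm10(S-\Sigma)-G-\tau\diag\mu\}\le0 .
\]
By the minimax theorem there are $\mu_\pm$ with $\pm10(S-\Sigma)\preceq G+\tau\diag\mu_\pm$. Round the entries of $\tau\diag(\mu_++\mu_-)$ down to get $D^+$. Then $\tau\diag\mu_\pm\preceq D^++I$ and $\tr D^+\le2\tau$.
\end{proof}

By scaling, assume $M=1$ for the rest of this subsection. For $\phi\in\mathcal H$, let $\psi=(\phi^T,-f)^T$, let $S_i=\sum_{l\in I_i}\psi(X_l)\psi(X_l)^T$, and let $\Sigma=\E S_i$. For a nonnegative diagonal $D^+=\diag(D,e)$ with last entry $e$, and $u=(\theta^T,1)^T$, put
\[
Q(\theta)=u^T(\Sigma+\lambda I+D^+)u=k\|f-\theta^T\phi\|^2+\theta^T(\lambda I+D)\theta+\lambda+e .
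\]
Let $Q^*(\phi,D^+)=\min_\theta Q(\theta)$, and let $\epsilon_i=(Y_l-f(X_l))_{l\in I_i}$.

\begin{Lemma}\label{product}
Condition on the covariates, and suppose that $S_1,S_2,S_3$ satisfy \eqref{comp} with the same $D^+=\diag(D,e)$. Write $Q^*=Q^*(\phi,D^+)$ and $m=m_\phi$. With probability at least $1-8e^{-y}$,
\[
\tfrac14Q^*-5\sqrt{my}-26y\ \le\ \Gamma(\phi,D)+\lambda+D^+_{m+1,m+1}-|\epsilon_3|_2^2\ \le\ 2Q^*+5\sqrt{my}+26y .
\]
\end{Lemma}

\begin{proof}
Define $Q_i$ like $Q$, with $S_i$ in place of $\Sigma$. Its minimizer $\widetilde\theta_i$ is the ridge fit to the noiseless responses. Since $0.9Q\le Q_i\le1.1Q$,
\begin{equation}\label{near}
Q(\widetilde\theta_i)\le\tfrac{11}9Q^*,\qquad Q_3(\widetilde\theta_i)\le1.35\,Q^*.
\end{equation}
Let $\Phi_i$ have rows $\phi(X_l)^T$, $l\in I_i$, and let $P_i=\Phi_i^T\Phi_i+\lambda I+D$. Stack $\Phi_3$ on top of $(\lambda I+D)^{1/2}$ to get $\Phi^+$. Pad $(f(X_l))_{l\in I_3}$ and $\epsilon_3$ with $m$ zeros to get $f^+$ and $\epsilon_3^+$. With $r_i=f^+-\Phi^+\widetilde\theta_i$ and $U_i=\Phi^+P_i^{-1}\Phi_i^T$,
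\begin{equation}\label{expand}
\Gamma(\phi,D)=(r_1+\epsilon_3^+-U_1\epsilon_1)^T(r_2+\epsilon_3^+-U_2\epsilon_2).
\end{equation}
We have $\Phi^{+T}\Phi^+=P_3\preceq\frac{11}9P_i$, so $\|U_i\|_\op^2\le11/9$. Also $U_i$ has rank at most $m$.

We have $|r_i|_2^2+\lambda+e=Q_3(\widetilde\theta_i)$, and by polarization
\[
r_1^Tr_2+\lambda+e=2Q_3\big(\tfrac12(\widetilde\theta_1+\widetilde\theta_2)\big)-\tfrac12Q_3(\widetilde\theta_1)-\tfrac12Q_3(\widetilde\theta_2).
\]
This is at least $(1.8-1.35)Q^*=0.45Q^*$. By convexity it is at most $1.35Q^*$.

Apart from $r_1^Tr_2$ and $|\epsilon_3|_2^2$, the product \eqref{expand} consists of one linear form in $(\epsilon_1,\epsilon_2,\epsilon_3)$ and three bilinear forms in independent vectors. The coefficient vector of the linear form has squared norm at most $(4+22/9)\,1.35\,Q^*=8.7Q^*$. The three matrices have rank at most $m$, and their operator norms sum to at most $2\sqrt{11/9}+11/9<3.5$. By (T3), with the stated probability, the four forms have total absolute value at most
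\[
\sqrt{17.4\,Q^*y}+3.5(\sqrt{2my}+y)\le0.2\,Q^*+5\sqrt{my}+26y .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
Note that $k\ge b/8$ and $qk\ge n/16$. By \eqref{family}, $w_\phi\ge3\log n$. Hence $\lambda\le Kw_\phi/3$ and $\mathcal E_n\ge(\log n)/n$. We first work within one block.

\emph{A lower bound on the criterion for every $\phi$.} Apply Lemma \ref{design}(ii) to $S_1,S_2,S_3$ with $w=w_\phi$, and add the three diagonal matrices. This gives a matrix $D^+$, chosen as a function of the covariates, for which \eqref{comp} holds on all three parts. Its leading block lies in $\mathcal D_\phi$, and its last entry is at most $Kw_\phi$. Apply Lemma \ref{product} with $y=w_\phi$, and use $26+K/3+K\le2K$ and $Q^*(\phi,D^+)\ge Q^*(\phi,0)$. By \eqref{family}, with probability at least $1-11n^{-3}$,
\begin{equation}\label{low}
\crit(\phi)-|\epsilon_3|_2^2\ge\tfrac14Q^*(\phi,0)+m_\phi/q\qquad\text{for all }\phi\in\mathcal H .
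\end{equation}

\emph{An upper bound for one $\phi$.} Let $(\phi,\theta)$ attain $\mathcal E_n$. By Lemma \ref{design}(i), with probability at least $1-3n^{-3}$, \eqref{comp} holds for $S_1,S_2,S_3$ with $D^+=0$. It then holds with $D^+=\diag(D,0)$ for every $D\in\mathcal D_\phi$. For these matrices,
\[
Q^*(\phi,D^+)\le k\|f-\theta^T\phi\|^2+\lambda(1+|\theta|_2^2)+Kw_\phi|\theta|_\infty^2\le Ck\mathcal E_n .
\]
The set $\mathcal D_\phi$ has at most $(n+1)^{Kw_\phi}$ elements. Apply Lemma \ref{product} to each of them, with $y=Kw_\phi\log(n+1)+3\log n$. With probability at least $1-11n^{-3}$ in total, we get $\crit(\phi)-|\epsilon_3|_2^2\le Ck\mathcal E_n$. Together with \eqref{low}, this gives
\begin{equation}\label{selected}
Q^*(\widehat\phi,0)+m_{\widehat\phi}/q\le Ck\mathcal E_n .
\end{equation}

\emph{Averaging.} The part $I_4$ is independent of $\widehat\phi$. So with probability at least $1-n^{-3}$, the matrix $S_4$ formed with $\widehat\phi$ satisfies \eqref{comp} with $D^+=0$. Let $\Omega$ be the event that this and \eqref{selected} hold in all blocks. Then $\mathbb P(\Omega)\ge1-23n^{-2}$.

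Condition on all covariates and on the first three parts of all blocks. This determines $\Omega$. In block $j$, write
\[
\widehat f_j=\widetilde f_j+N_j,\qquad\widetilde f_j=\widetilde\theta_4^T\widehat\phi,\qquad N_j=\widehat\phi^TP_4^{-1}\Phi_4^T\epsilon_4 .
\]
On $\Omega$, the first bound in \eqref{near} applies to $\widetilde\theta_4$. With \eqref{selected} it gives $\|\widetilde f_j-f\|^2\le C\mathcal E_n$, and by convexity the same holds for the average of the $\widetilde f_j$.

On $\Omega$ we also have $0.9k\|\theta^T\widehat\phi\|^2\le\theta^TP_4\theta$ for all $\theta$. So the linear map $\epsilon_4\mapsto N_j\in L_2(X)$ has squared operator norm at most $1/(0.9k)$. Its rank is at most $m_{\widehat\phi}\le Cqk\mathcal E_n$. Therefore the map from all the fourth-part errors to $q^{-1}\sum_jN_j$ has squared Frobenius norm at most $C\mathcal E_n$ and squared operator norm at most $18/n$. These errors are conditionally independent and centered. Hence $\|q^{-1}\sum_jN_j\|^2\le C\mathcal E_n$ in conditional expectation and, by (T3) with $y=2\log n$, with conditional probability at least $1-n^{-2}$.

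Finally, comparison with $\theta=0$ shows that $\lambda|\widehat\theta_4|_2^2\le k$ always. So $\|\fb-f\|^2\le4n$, and the complement of $\Omega$ contributes at most $92/n\le C\mathcal E_n$ to the expectation.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{Lemma}\label{multi}
Let $g\in\mathcal C^\xi_t(R)$, $r\ge\lceil\xi\rceil-1$ and $J\ge1$. There are coefficients $|c_{jl\gamma}|\le C2^{-j\xi}$, indexed as in \eqref{features}, such that
\[
\sup_{z\in[-1,1]^t}\Big|g(z)-\sum_{j\le J}\sum_{l,\gamma}c_{jl\gamma}\,\Delta(2^jz-l)(2^jz-l)^\gamma\Big|\le C2^{-J\xi}.
\]
\end{Lemma}

\begin{proof}
The functions $\Delta_{jl}=\Delta(2^j\cdot-l)$ form a partition of unity on the cube for each $j$. Let $T_{jl}$ be the Taylor polynomial of $g$ of degree $\lceil\xi\rceil-1$ at $2^{-j}l$, and let $G_j=\sum_l\Delta_{jl}T_{jl}$. Then $|g-G_j|\le C2^{-j\xi}$.

On the cube, $\Delta_{j-1,l'}=\sum_lh_{ll'}\Delta_{jl}$, where $h_{ll'}=\Delta_{j-1,l'}(2^{-j}l)\ge0$ and $\sum_{l'}h_{ll'}=1$. Hence
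\[
G_j-G_{j-1}=\sum_l\Delta_{jl}\sum_{l'}h_{ll'}(T_{jl}-T_{j-1,l'}).
\]
If $h_{ll'}\neq0$, both polynomials are within $C2^{-j\xi}$ of $g$ on a cube of side $2^{-j}$ with vertex $2^{-j}l$. By equivalence of norms on polynomials, their difference has coefficients $O(2^{-j\xi})$ in the variable $2^jz-l$. Now write $G_J=G_0+\sum_{j=1}^J(G_j-G_{j-1})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\delta=\max\{n^{-1/(2+\kappa)},(b^{-1}\log^4n)^{1/\nu}\}\le1$. By Theorem \ref{oracle}, it suffices to show $\mathcal E_n\le C\delta^2$. All approximations below are uniform in $x$.

Call a network \emph{small} if its depth and parameters are bounded by a constant and its width is at most $C\delta^{-\omega/2}$. Composing, stacking or clipping a bounded number of small networks gives a small network.

\emph{Step 1: linearization.} Put $\widetilde z_v=A_vx$ at the leaves, and $\widetilde a_{\rm root}=1$. We construct small networks $\widetilde z_v,\widetilde u_v,\widetilde a_v$ such that
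\begin{equation}\label{lin}
\Big|f-\sum_v\widetilde a_v\,g_v(\widetilde z_v)+\sum_{v\ne\rm root}\widetilde a_v\widetilde u_v\Big|\le C\delta .
\end{equation}
For a single node this is immediate. Otherwise let $\eta=\delta^\alpha$ and $\eta'=\delta^{1-\alpha}$. The definition of $\alpha$ gives
\[
\eta^s\le\delta,\qquad\eta^{s-1}\le\eta',\qquad\eta^{-\kappa_0}=\delta^{-\omega},\qquad(\eta')^{-\kappa_1}\le\delta^{-\omega}.
\]
By (T4), each $g_v$ other than the root is within $C\eta$ of a small network $\widetilde g_v$ with values in $[-1,1]$. Working up from the leaves, let $\widetilde u_v=\widetilde g_v(\widetilde z_v)$, where at an outer node $\widetilde z_v$ lists the $\widetilde u_{v'}$ of the children. Outer functions are Lipschitz, so by induction
\[
|\widetilde u_v-g_v(\widetilde z_v)|+|\widetilde u_v-u_v|\le C\eta .
\]
Define $a_{\rm root}=1$, and $a_{v'}=a_v\,\partial_{v'}g_v(z_v)$ for each child $v'$ of $v$. Then $|a_v|\le R_1:=R^{|\mathcal T|}$. At an outer node, Taylor's theorem gives
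\[
a_vu_v=a_vg_v(\widetilde z_v)+\sum_{v'\text{ child of }v}a_{v'}(u_{v'}-\widetilde u_{v'})+O(\eta^s).
\]
At a leaf the same identity holds with an empty sum. Summing over $v$ cancels every term $a_vu_v$ except that of the root:
\begin{equation}\label{tele}
f=g_{\rm root}(\widetilde z_{\rm root})+\sum_{v\ne\rm root}a_v\{g_v(\widetilde z_v)-\widetilde u_v\}+O(\delta).
\end{equation}
Each $\partial_{v'}g_v$ has smoothness $\xi_v-1$, so by (T4) it is within $C\eta'$ of a small network, which we clip to $[-R,R]$. Evaluating $\partial_{v'}g_v$ at $\widetilde z_v$ instead of $z_v$ changes it by at most $C\eta^{s-1}\le C\eta'$. A product of boundedly many bounded variables has arbitrarily high smoothness. Since $\omega>0$, it too is within $C\eta'$ of a small network. We thus obtain small networks $\widetilde a_v$ with $|\widetilde a_v|\le R_1$ and $|\widetilde a_v-a_v|\le C\eta'$. Substituting them in \eqref{tele} costs $C\eta\eta'=C\delta$. This proves \eqref{lin}.

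\emph{Step 2: the feature map.} The approximant in \eqref{lin} is a sum of terms $a\,g(z)$, one for each of the following channels:
\[
(\widetilde a_v/R_1,\widetilde z_v)\ \text{ with }g=R_1g_v,\qquad(\widetilde a_v/R_1,\widetilde u_v)\ \text{ with }g(z)=-R_1z .
\]
One small trunk computes all of them. Rounding its parameters to multiples of $2^{-p}$ changes its outputs by at most $n^C2^{-p}$. The functions $g$ are H\"older continuous and $\delta\ge1/n$. So some $p\le C\log n$ preserves the accuracy $C\delta$.

Take $r=\lceil\max_v\xi_v\rceil$. In the first kind of channel, apply Lemma \ref{multi} with $J_v=1\vee\lceil\xi_v^{-1}\log_2(1/\delta)\rceil$. In the second kind take $J=1$, and use $z=\sum_{|l|\le1}l\,\Delta(z-l)$. The normalizing constant of $\Psi^0$ is at most $C\log n$. We obtain $\phi$ and $\theta$ with
\[
m_\phi\le C\delta^{-\kappa},\qquad w_\phi\le C\delta^{-\omega}\log n,\qquad|\theta|_\infty\le C\log n,
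\]
\[
|\theta|_2^2\le C\log^2n\sum_v\sum_{j\le J_v}2^{j(t_v-2\xi_v)}\le C(1+\delta^{2-\kappa})\log^3n .
\]
Using $\Psi$ in place of $\Psi^0$ adds an error of at most $|\theta|_\infty/n\le C\delta$. So $|f-\theta^T\phi|\le C\delta$. Since $\delta^{-\kappa}\le n^{\kappa/(2+\kappa)}$, we have $\phi\in\mathcal H$ for $n\ge n_0$.

\emph{Step 3: the bound.} Each of $0$, $\omega$, $(\kappa+\omega)/2$ and $\kappa-2$ is at most $\nu-2$. Therefore
\[
\mathcal E_n\le C\Big\{\delta^2+\frac{\delta^{-\kappa}}n+\frac{\log^4n}b\,\delta^{2-\nu}\Big\}\le C\delta^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

The next lemma is a change-of-expectation bound of the kind used by Derumigny and Schmidt-Hieber (2023). We combine it with mixture priors, as in Ingster's method for nonparametric testing (Ingster and Suslina, 2003).

\begin{Lemma}\label{change}
Let $U\subseteq[-1,1]^d$, and let $f_0$ vanish on $U$, with $|f_0|\le1$. Let $g$ be a random function supported in $U$, with $|g|\le1$ and with the same law as $-g$. Let $g'$ be an independent copy, and put
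\[
\varsigma=\E\|g\|^2>0,\qquad\rho=\langle g,g'\rangle,\qquad\chi=\E\{\rho\sinh(b\rho)\}.
\]
Every additive estimator $T$ satisfies
\[
\E_{f_0}\|T1_U\|^2+\E_g\E_{f_0+g}\|(T-g)1_U\|^2\ge\tfrac14\min\{\varsigma,\ \varsigma^2/(q\chi)\}.
\]
\end{Lemma}

\begin{proof}
We may assume that the first term is finite and the second is at most $\varsigma/4$. By independence, each $T_j1_U$ then has a finite second moment under $f_0$. By Cauchy--Schwarz, $\E_g\E_{f_0+g}\langle T,g\rangle\ge\varsigma/2$.

The likelihood ratio of $f_0+g$ to $f_0$ on block $j$ is $\prod_{l\in B_j}(1+Y_lg(X_l))$. Let $\zeta_j=\E_g[g\prod_{l\in B_j}(1+Y_lg(X_l))]$. Under $f_0$, these random functions are independent with mean $\E g=0$. Also $\E_{f_0}\|\zeta_j\|^2=\E\rho(1+\rho)^b\le\chi$, because $\rho$ is symmetric and $\binom bi\le b^i/i!$. Hence
\[
\frac\varsigma2\le\sum_j\E_{f_0}\langle T_j,\zeta_j\rangle=\E_{f_0}\Big\langle T,\sum_j\zeta_j\Big\rangle\le\big(q\chi\,\E_{f_0}\|T1_U\|^2\big)^{1/2}.\qedhere
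\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(i)]
Take $U=[-1,1]^d$ and $f_0=0$. Fix a nonzero $\varphi=\partial_1^d\varphi_0$ with $\varphi_0\in C_c^\infty((0,1)^t)$. Let
\[
N=\max\{b^{2/(4\xi+t)},n^{1/(2\xi+d)}\},\qquad\delta=c_0N^{-\xi}.
\]
Draw independently $a$ uniform on $[-1,1]^{d-t}$, $\tau$ uniform on $[0,1]^t$, and fair signs $\sigma_l$. Put
\[
z(x)=\Big(x_1+\sum_{i\le d-t}a_ix_{t+i},\,x_2,\dots,x_t\Big),\qquad e_l(x)=\delta\varphi(Nz(x)-l-\tau),\qquad g=\sum_{l\in\mathbb Z^t}\sigma_le_l .
\]
For small $c_0$, we have $|g|\le1$ and $g\in\mathcal F(\mathcal T,R)$, with index map $z/d$.

Let $\Upsilon(u)=\int\varphi(u+u')\varphi(u')\,du'$ and $G(x)=\E_a\Upsilon(z(x))$. Then $\E g(x)g(x')=\delta^2G(N(x-x'))$, and in particular $\varsigma=\delta^2\Upsilon(0)$. Up to a constant factor, the Fourier transform of $G$ at $(\upsilon,\upsilon')\in\R^t\times\R^{d-t}$ is
\[
|\widehat\varphi(\upsilon)|^2\,|\upsilon_1|^{t-d}\,1\{|\upsilon'|_\infty\le|\upsilon_1|\}.
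\]
This is square integrable, since $|\widehat\varphi(\upsilon)|=|\upsilon_1|^d|\widehat\varphi_0(\upsilon)|$. So $G\in L_2(\R^d)$, and
\[
\E\rho^2=4^{-d}\iint\{\E g(x)g(x')\}^2dx\,dx'\le C\delta^4N^{-d}.
\]

Now condition on $(a,\tau)$ and its copy $(a',\tau')$. Then $\rho=\sum_{l,l'}\sigma_l\sigma'_{l'}\langle e_l,e'_{l'}\rangle$ has conditional variance $v^2=\sum_{l,l'}\langle e_l,e'_{l'}\rangle^2$. The $e'_{l'}$ have disjoint supports. Also $\|e'_{l'}\|^2\le C\delta^2N^{-t}$, because $z(X)$ has density at most $2^{-t}$ for every $a$. Bessel's inequality gives
\[
v^2\le C\delta^2N^{-t}\sum_l\|e_l\|^2\le C\delta^4N^{-t}.
\]
Since $b\le N^{2\xi+t/2}$, we have $bv\le1/4$ for small $c_0$. By Bonami's inequality, a Rademacher polynomial of degree two satisfies $\|\rho\|_{L_{i+1}}\le i\|\rho\|_{L_2}$ for $i\ge1$. Hence the conditional mean of $\rho\sinh(b\rho)$ is at most
\[
\sum_{i\text{ odd}}\frac{b^i(iv)^{i+1}}{i!}\le bv^2\sum_{i\ge1}i\,e^i4^{1-i}\le Cbv^2 .
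\]
Thus $\chi\le Cb\,\E\rho^2\le Cb\delta^4N^{-d}$. Lemma \ref{change} and $qb\le n$ give
\[
\mathcal R_{n,b}\ge c\min\{N^{-2\xi},N^d/n\}=cN^{-2\xi}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(ii)]
Let $N=\min\{q^{1/d},n^{1/(d+2)}\}$, which is large when $q\ge q_0$. Define $\ell$ by $1/\ell=\lceil(n/N^{d+2})^{1/(2\xi+d)}\rceil$, and let $\delta=c_1\ell^\xi/N$ with a small $c_1\le1$. Then
\begin{equation}\label{cell}
\delta^2\ell^d\le N^d/n\le1/b .
\end{equation}
Partition $[-1,1]^d$ into $\ell^{-d}$ cubes $U_i$ with centers $x^{(i)}$ and side $2\ell$. Fix the following smooth objects:
\begin{itemize}
\item $\vartheta$ with compact support in $(-1,1)^d$, $0\le\vartheta\le1$ and $\vartheta(0)=1$, and $\Theta(y)=\vartheta(y)(1,y^T)^T$;
\item an even function $\zeta:\R\to[0,1]$ that is $0$ on $[-1,1]$ and $1$ outside $[-2,2]$;
\item an even, compactly supported density $\pi$ on $\R^{d+1}$ that is positive at $(3,0,\dots,0)$.
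\end{itemize}
Independently for each $i$, let $a_i=0$ with probability $1/2$, and otherwise draw $a_i$ from $\pi$. Write $y_i=(x-x^{(i)})/\ell$. Take the inner and outer functions
\[
x\mapsto c_0\ell^\xi\sum_ia_i^T\Theta(y_i),\qquad u\mapsto\delta\,\zeta\Big(\frac u{c_0\ell^\xi}\Big)\sin\Big(\frac{Nu}{c_0\ell^\xi}\Big).
\]
Choosing first $c_0$ and then $c_1$ small puts them in $\mathcal C^\xi_d(1)$ and $\mathcal C^1_1(1)$. Their composition is $f=\sum_ig_i$, where
\[
g_i=\delta\,\zeta(a_i^T\Theta(y_i))\sin(Na_i^T\Theta(y_i))
\]
is supported in $U_i$ and is odd in $a_i$.

Fix $i$ and condition on the other coefficients. We apply Lemma \ref{change} with $U=U_i$, $f_0=f-g_i$, and $g=g_i$ with $a_i\sim\pi$. For local coordinates $y,y'$, write $\Theta=\Theta(y)$ and $\Theta'=\Theta(y')$. The covariance of $g$ at these two points is
\[
\frac{\delta^2}2\int\pi(a)\,\zeta(a^T\Theta)\,\zeta(a^T\Theta')\big\{\cos(Na^T(\Theta-\Theta'))-\cos(Na^T(\Theta+\Theta'))\big\}\,da .
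\]
It vanishes unless $\vartheta(y),\vartheta(y')\ge c$. In that case $|\Theta+\Theta'|_2\ge2c$. Also $y$ is then a Lipschitz function of $\Theta$, being the ratio of its last $d$ coordinates to its first. So $|\Theta\pm\Theta'|_2\ge c'|y-y'|_2$.

The factor in front of the braces has fixed compact support and uniformly bounded derivatives in $a$ of every order. Integrating by parts $d$ times bounds the covariance by $C\delta^2(1+N|y-y'|_2)^{-d}$. Therefore
\[
\E\rho^2\le C\delta^4\ell^{2d}N^{-d}.
\]
For $y=y'$ near $0$, the first cosine contributes at least $c\delta^2$ and the second contributes $O(\delta^2N^{-d})$. So $\varsigma\ge c\delta^2\ell^d$ for large $N$.

By \eqref{cell}, $b|\rho|\le b\delta^2\ell^d\le1$, and hence $\chi\le2b\,\E\rho^2$. Lemma \ref{change} now shows that the Bayes risk on $U_i$ is at least $c\min\{\delta^2\ell^d,N^d/n\}=c\delta^2\ell^d$. Summing over the cubes,
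\[
\mathcal R_{n,b}\ge c\delta^2\ge c\,n^{-2\xi/(2\xi+d)}N^{2d(\xi-1)/(2\xi+d)} .\qedhere
\]
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barron, A., Birg\'e, L. and Massart, P. (1999). Risk bounds for model selection via penalization. \emph{Probab. Theory Related Fields} 113.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris} 334.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.} 51.

Du, J.-H., Patil, P., Roeder, K. and Kuchibhotla, A. K. (2024). Extrapolated cross-validation for randomized ensembles. \emph{J. Comput. Graph. Statist.} 33.

Farrell, M. H., Liang, T. and Misra, S. (2021). Deep neural networks for estimation and inference. \emph{Econometrica} 89.

Ghosal, S., Meng, X. and Li, Y. (2026). Beyond consistency: inference for the relative risk functional in deep nonparametric Cox models. arXiv:2603.23835.

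Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} 17.

Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.

Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.} 49.

Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. \emph{Random Structures Algorithms} 51.

Meng, X. and Li, Y. (2025). Inference for deep neural network estimators in generalized nonparametric models. arXiv:2504.09347.

Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

Nagler, T. and Langer, S. (2026). Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.

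Ou, W. and B\"olcskei, H. (2024). Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.

Politis, D. N. (2021). Scalable subsampling: computation, aggregation and inference. arXiv:2112.06434.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10.

Szab\'o, B. and van Zanten, H. (2020). Distributed function estimation: adaptation using minimal communication. arXiv:2003.12838.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

Wu, K. and Politis, D. N. (2024). Scalable subsampling inference for deep neural networks. arXiv:2405.08276.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94.

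Zhang, Y., Duchi, J. and Wainwright, M. (2015). Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. \emph{J. Mach. Learn. Res.} 16.
\par\endgroup

\end{document}
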